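# When Adversarial Interaction Can Move a Wide Network: A Sharp Width Threshold Set by Triples of Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rout (2021) bounded the distance from initialization of an adversarially regularized two-layer ReLU network by a quantity that grows linearly in time. The width required grows with the training horizon. We determine when both dependences on time can be removed. The answer involves a parameter that the Gram matrix does not control: the least nonzero volume $\tau$ spanned by two or three inputs. At width $m$, outside an event of probability $O(1/(\tau\sqrt m))$, no sequence of losses that keeps the predictions in a fixed ball ever takes the network out of the kernel regime. This probability is optimal for every dataset with small $\tau$. We also construct six well-separated inputs with a well-conditioned Gram matrix on which, with probability $\Omega(1/(\tau\sqrt m))$, an arbitrarily weak periodic critic moves a constant fraction of the neurons arbitrarily far while the training error stays small. With the other parameters fixed, the width needed for an all-time guarantee with confidence $1-\delta$ is therefore $\Theta(\tau^{-2}\delta^{-2})$.

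## 1 Introduction

We ask how far a weak adversary can move a wide network if it is given unlimited time. In supervised learning the residual decays exponentially, so the weights travel a finite length (Du et al. 2019). An adversary can keep the residual alive forever. Integrating the norm of the gradient then gives a bound that is linear in time, and Rout (2021) reads this term as room for non-homogeneous patterns to form.

An upper bound does not show that this room can be used, since a long path may only circle near its starting point. The all-time kernel guarantees we know of rely on a decaying residual, a penalty or a projection (Appendix A). None of these is available here. Our main finding is the following.

> *With the top layer fixed, a ReLU neuron can accumulate motion only near the activation boundaries of three linearly independent inputs. Such a neuron exists with probability of order $1/(\tau\sqrt m)$, and one of them can drag the whole network out of the kernel regime.*

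Theorem 1 removes the linear term at a width independent of the horizon. Theorem 2 shows that its dependence on $\tau$ is necessary for each dataset with small $\tau$. Theorem 3 shows that below the threshold even the two-slope critic of the original model can move the weights arbitrarily far. Theorem 4, in the appendix, shows that on a fixed dataset the distance is bounded in time at every width.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(h)=\max(h,0)$. The oscillation of a real function is $\operatorname{osc}f=\sup f-\inf f$. The letters $c,C$ denote positive absolute constants.

**Problem Setup.** We use the scalar model of Rout's Theorems 1 and 2. There are $n\ge2$ unit inputs $x_p$ with labels $y_p$. The predictions and errors are
$$z_p=\frac1{\sqrt m}\sum_{j=1}^m v_j\,\sigma(u_j\cdot x_p),\qquad e=z-y .$$
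The rows $u_j$ of $U$ start as independent standard Gaussians. The $v_j$ are independent uniform signs and are not trained.

**Learning Algorithm.** A *gate* $s_{jp}\in[0,1]$ equals $1$ if the pre-activation $u_j\cdot x_p$ is positive and $0$ if it is negative. Any value is allowed at zero. A *gradient path* is an absolutely continuous solution of
$$\dot u_j=\frac{v_j}{\sqrt m}\sum_p r_p(t)\,s_{jp}(t)\,x_p \tag{1}$$
with measurable gates and an arbitrary locally integrable $r$. This covers gradient flow on any time-dependent loss of the predictions.

We write (1) as $\dot U=J^\top r$ and put $H=JJ^\top$ and $R(t)=\int_0^t r$. A pre-activation has zero derivative almost everywhere on its zero set, so $\dot z=Hr$ almost everywhere.

In a *discrete* gradient path, $r$ is constant on each interval $[k,k+1)$ and the gates there are those of $U(k)$. This is the linear interpolation of gradient descent with arbitrary losses, batches and step sizes.

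### 2.1 Revisiting the Pseudo-Reaction-Diffusion Model

An *adversarial flow of strength $\mu$* is a gradient path with
$$r=-e+\xi,\qquad \|\xi(t)\|\le\mu .$$
Rout calls the two contributions reaction and diffusion. In that paper $\xi_p=g_t'(z_p)$ for a critic $g_t(z)=m^{-1/2}\sum_i a_i\sigma(w_iz)$, and the analysis uses the critic only through a bound on its slope. Its conclusions are an error floor $\kappa\mu$ and, with probability $1-\delta$,
$$\|U(t)-U(0)\|_F=O\Big(\frac{n^{3/2}}{\lambda_0\delta}+\mu(1+\kappa\sqrt n)\,t\Big). \tag{2}$$
The width required grows quadratically with the horizon. The quantities $\lambda_0$ and $\kappa$ are defined next.

## 3 Theoretical Analysis

**Definition 1.** *Let $H^\infty=\mathbb E\,H(0)$, $\lambda_0=\lambda_{\min}(H^\infty)$ and $\kappa=1+2\lambda_{\max}(H^\infty)/\lambda_0$. Let $\gamma$ be the least sine of the angle between two inputs. Let $\tau$ be the least nonzero volume of a parallelotope spanned by two or three inputs.*

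**Assumption 1.** *No two inputs are parallel, that is, $\gamma>0$.*

Then $\lambda_0>0$ by Theorem 3.1 of Du et al. (2019). Also $\lambda_0\le1/2$ and $\tau\le\gamma\le1$. Exactly coplanar triples are allowed.

### 3.1 Warm-Up: Diffusion Without Patterns

**Theorem 1.** (Confinement for All Time) *Let $B\ge1$ and $0<\varepsilon\le1$. Outside an event of probability at most*
$$\frac{Cn^{9/2}B^3}{\varepsilon^2\gamma\lambda_0^3}\cdot\frac1{\tau\sqrt m},$$
*the following statements hold.*

*(a) For every $T$, every gradient path, continuous or discrete, with $\|z(t)-z(0)\|\le B$ on $[0,T]$ satisfies on that interval*
$$\|H(t)-H^\infty\|\le\frac{\lambda_0}2,\qquad \max_j\|u_j(t)-u_j(0)\|\le\frac{264\sqrt n\,B}{\gamma\lambda_0\sqrt m},$$
$$\big\|U(t)-U(0)-J(0)^+\big(z(t)-z(0)\big)\big\|_F\le\varepsilon .$$
*Here $J(0)^+=J(0)^\top H(0)^{-1}$, and its norm is at most $2/\sqrt{\lambda_0}$.*

*(b) Every adversarial flow with $2\|e(0)\|+\sqrt\kappa\mu<B$ satisfies the conclusions of (a) for all $t\ge0$. Moreover,*
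$$\|e(t)\|\le\exp(-\lambda_0t/4)\|e(0)\|+\sqrt\kappa\mu,\qquad \|U(t)-U(0)\|_F\le\frac{4\|e(0)\|+2\sqrt\kappa\mu}{\sqrt{\lambda_0}}+\varepsilon .$$

*Proof.* We control the signed integral $R$ instead of the length of the path. Two deterministic lemmas make this possible.

**Lemma 1.** (One Gate) *On an interval, let $S,R$ be absolutely continuous real functions with $\dot S=s\dot R$. Let $h=S+\phi$ with $\phi$ continuous, and let $\rho\ge0$. Suppose $s=1$ when $h>\rho$ and $s=0$ when $h<-\rho$. Then*
$$\operatorname{osc}S\le2\operatorname{osc}R+\operatorname{osc}\phi+2\rho .$$

*Proof.* Fix $t'<t$. If $|h|>\rho$ throughout $[t',t]$, the gate is constant and $S$ changes by at most $\operatorname{osc}R$. Otherwise let $t_1,t_2$ be the first and last times in $[t',t]$ with $|h|\le\rho$. The gate is constant on $(t',t_1)$ and on $(t_2,t)$, and $|S(t_2)-S(t_1)|\le2\rho+\operatorname{osc}\phi$. $\square$

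Given $\rho>0$, call a vector $u$ *critical* if there are linearly independent inputs $x_p,x_q,x_k$ with
$$|u\cdot x_p|\le8\rho,\qquad |u\cdot x_q|\le8\rho,\qquad |u\cdot x_k|\le42\rho/\gamma .$$

**Lemma 2.** (One Neuron) *Let $\dot u=\sum_p\dot R_ps_px_p$ on $[0,T]$, where $\|R(t)-R(t')\|_1\le\rho$ for all $t,t'$. Suppose $s_p=\mathbf 1\{u\cdot x_p>0\}$ whenever $|u\cdot x_p|>\rho$.*

*(i) If at some time at most one input has $|u\cdot x_p|\le8\rho$, the whole trajectory has diameter at most $6\rho$.*

*(ii) If $u(0)$ is not critical, then $\|u(t)-u(0)\|\le33\rho/\gamma$ throughout.*

*Proof.* (i) Call that time $t_0$, and take the maximal interval around it on which $\|u-u(t_0)\|\le7\rho$. On this interval all gates except possibly one, say gate $p$, are constant. The constant gates contribute at most $\rho$ to any displacement. Lemma 1 gives $\operatorname{osc}\int s_p\dot R_p\le5\rho$. The diameter on the interval is thus at most $6\rho$, so by maximality the interval is $[0,T]$.

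(ii) By (i), we may assume that at every time two inputs have $|u\cdot x_p|\le8\rho$. Let $\Pi$ be the plane spanned by such a pair at time $0$.

As long as $\|u-u(0)\|\le34\rho/\gamma$, every input outside $\Pi$ has $|u\cdot x_k|>8\rho$. Those gates are constant, so the component of $u$ orthogonal to $\Pi$ moves by at most $\rho$. Also, the current pair of small pre-activations must come from $\Pi$. The dual basis of that pair has norms at most $1/\gamma$, so the projection of $u$ onto $\Pi$ has norm at most $16\rho/\gamma$. Hence $\|u-u(0)\|\le33\rho/\gamma$, and continuity extends this to $[0,T]$. $\square$

We return to the theorem. Put $M=4B/\lambda_0$ and $\rho=2\sqrt nM/\sqrt m$. Call a neuron *quiet* if all its initial pre-activations exceed $2\rho$ in absolute value, and let $f$ be the fraction of neurons that are not quiet. For a small absolute constant $c_0$, we exclude three events.

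1. Some $u_j(0)$ is critical. The pre-activations of three independent inputs have joint density at most $1/\tau$, so this has probability at most $Cmn^3\rho^3/(\gamma\tau)$.
2. $f>f_0:=c_0\varepsilon^2\gamma^2\lambda_0^2/(nB^2)$. By Markov's inequality this has probability at most $2n\rho/f_0$.
3. $\|H(0)-H^\infty\|>\lambda_0/4$. Since $\mathbb E\|H(0)-H^\infty\|_F\le n/\sqrt m$, this has probability at most $4n/(\lambda_0\sqrt m)$.

Since $\tau\le\gamma$, the sum is within the stated bound.

Suppose $\|R\|\le M$ on an initial part of $[0,T]$. There Lemma 2 applies to each neuron, with $v_jR/\sqrt m$ in place of $R$. It also applies to discrete paths, because $\|u_j(t)-u_j(\lfloor t\rfloor)\|\le\rho$. So every neuron moves by at most $33\rho/\gamma$, which is the claimed bound.

A quiet neuron never changes a gate, and its displacement is exactly its row of $J(0)^\top R$. For any other neuron the two differ by at most $34\rho/\gamma$. Summing over the neurons that are not quiet gives
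$$\begin{aligned}
\|H(t)-H(0)\|&\le nf\le\lambda_0/4,\\
\|U(t)-U(0)-J(0)^\top R(t)\|_F&\le34\sqrt{fm}\,\rho/\gamma\le272\sqrt{c_0}\,\varepsilon,\\
\|z(t)-z(0)-H(0)R(t)\|&\le34f\sqrt{nm}\,\rho/\gamma\le272c_0\varepsilon\lambda_0 .
\end{aligned}$$
The last line and $H(0)\succeq\frac34\lambda_0I$ give $\|R\|\le8B/(3\lambda_0)<M$. So $\|R\|$ never reaches $M$, and these bounds hold on all of $[0,T]$. Applying $J(0)^+$ to the vector in the last line and combining with the second line proves (a).

For (b), as long as $\|z-z(0)\|\le B$, part (a) gives
$$\tfrac{d}{dt}\|e\|^2=2e^\top H(\xi-e)\le-e^\top He+\xi^\top H\xi\le-\tfrac{\lambda_0}2\big(\|e\|^2-\kappa\mu^2\big).$$
This yields the error bound. It follows that $\|z-z(0)\|\le2\|e(0)\|+\sqrt\kappa\mu<B$, so the hypothesis of (a) never fails. The distance bound follows from the last inequality of (a). $\square$

The factor $1/(\tau\sqrt m)$ is not an artifact of this proof.

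**Theorem 2.** (Necessity on Every Dataset) *Suppose $\tau<\gamma$ and $m\ge\tau^{-2}$. With probability at least $c\gamma^9n^{-3/2}/(\tau\sqrt m)$, there is a gradient path with $\|z(t)-z(0)\|\le1$ throughout that moves some neuron by at least $c\gamma^4/(\tau\sqrt{nm})$.*

For $\tau<c\gamma^5\lambda_0/n$, such a path violates the conclusion of Theorem 1(a) with $B=1$.

*Proof.* Let $x_1,x_2,x_3$ span volume $\tau$. Since $\tau<\gamma$, none of them is orthogonal to both others. Their dual vectors $x_p^*$ have norms in $[\gamma/\tau,1/\tau]$. Put $\rho=\gamma/(12\sqrt{nm})$ and $b=\gamma^2\rho/22$.

Consider the event that one neuron, labelled $*$, has $h=(u_*\cdot x_p)_{p\le3}\in(0,b]^3$, while each other neuron has $|u_j\cdot x_p|\le8\rho$ for at most one $p\le3$. The first condition describes a set of volume $b^3/\tau$ in the unit ball of the span of the triple. Each other neuron fails the second condition with probability at most $3(16\rho)^2/(2\pi\gamma)\le1/(3m)$. Different choices of $*$ give disjoint events, so the total probability is at least $cmb^3/\tau$.

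We vary the first three coordinates of $\tilde R=v_*R/\sqrt m$, one at a time, and use gate $0$ at pre-activation $0$. This defines a solution of (1) for all neurons.

From any position with $h\in(0,2b]^3$, the following *reset* changes $\tilde R_p$ by any amount of size at most $b$. It restores $u_*$ and the other coordinates of $\tilde R$.

1. Choose $q\ne p$ in the triple with $G=|x_p\cdot x_q|>0$.
2. Using small alternating moves along $x_p$ and $x_q$, steer $(h_p,h_q)$ inside the positive quadrant to $(bG/2,2b)$. This changes $\tilde R$ by at most $4b/(1-G)\le8b/\gamma^2$ in $\ell_1$.
3. Move by $b$ along $\pm x_q$, so that $h_p=-bG/2$. Gate $q$ stays open.
4. Change $\tilde R_p$ as desired. Gate $p$ is closed, so $u_*$ does not move.
5. Reverse steps 3 and 2.

Now move $u_*$ along the segment to $u_*(0)+bx_1^*$, on which $h\in(0,2b]^3$. Use increments of $\tilde R$ of $\ell_1$-size at most $b$, small enough to keep the three gates open. After each increment, reset $\tilde R$ to zero.

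Throughout, $\|\tilde R\|_1\le11b/\gamma^2=\rho/2$. By Lemma 2(i), applied to the triple, each other neuron moves by at most $6\rho$. Every prediction therefore changes by at most $(6\rho m+b/\tau+\rho)/\sqrt m\le1/\sqrt n$. The neuron $*$ moves by at least $b\gamma/\tau$. $\square$

### 3.2 Main Result: Diffusion With Patterns

Theorem 2 uses arbitrary losses and moves only one neuron far. We now use the supervised loss together with a fixed periodic critic, and move a constant fraction of the network.

From here on $\varepsilon$ is a small absolute constant. For $0<\mu\le1$ put $a=\mu/3$ and
$$g_t(z)=\alpha(t)\sigma(z)-\beta(t)\sigma(-z),\qquad \alpha(t)=\varepsilon a\operatorname{sgn}\cos\frac{2\pi t}{\varepsilon^2},\qquad \beta(t)=a\operatorname{sgn}\cos\frac{\pi t}{2\varepsilon^2}. \tag{3}$$
This critic has Rout's architecture, with two nonzero hidden weights at a time and weight norm at most $\mu\sqrt m$. On six inputs its strength is at most $\mu$. Its slopes depend on neither the data, the width nor the initialization.

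**Theorem 3.** (Breakdown Below the Threshold) *For each $\mu\in(0,1]$ there are $c_\mu>0$ and $m_\mu$ with the following property. Let $m\ge m_\mu$, $m^{-1/2}\le\theta\le1$ and $D\ge\log m$. There are six unit inputs in $\mathbb R^5$, with labels $\pm1$, such that*
$$\lambda_0\ge c,\qquad\gamma\ge c,\qquad c\theta\le\tau\le C\theta .$$
*With probability at least $c_\mu/(\theta\sqrt m)$, every adversarial flow driven by (3) has a time $t_*\le Cm^4D^2/\mu^2$ with the following properties.*

*(a) $\|e(t)\|\le\mu$ on $[0,t_*]$.*

*(b) Apart from one neuron, and up to an error of $m^{-1/2}$,*
$$u_{j4}(t_*)=\begin{cases}u_{j4}(0)&\text{if }u_{j4}(0)\le-2/\sqrt m,\\ 0&\text{if }u_{j4}(0)\ge2/\sqrt m\text{ and }v_j=1,\\ u_{j4}(0)+D&\text{if }u_{j4}(0)\ge2/\sqrt m\text{ and }v_j=-1.\end{cases}$$
*Each of these groups has at least $m/5$ neurons. In particular, $\|U(t_*)-U(0)\|_F\ge D\sqrt m/3$.*

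*Proof.* Four nearly dependent inputs and a fifth input will turn the oscillation into a steady drift of one neuron. A sixth input detects this drift, and the supervised loss makes the other neurons compensate for it.

Put
$$b=a\varepsilon^2,\qquad K=D\sqrt m,\qquad W=10mK,\qquad \eta=\varepsilon^2b\theta^2/W .$$
With $\nu=(-2,-1,1,2.1)$ and normalizing constants $N_p$, let
$$x_p=\frac{(1,\ \nu_p,\ \theta\nu_p^2,\ \eta\mathbf 1_{p=4},\ 0)}{N_p}\quad(p\le4),\qquad x_5=\frac{(1,0,0,0,1)}{\sqrt2},\qquad x_6=(0,0,0,1,0).$$
The labels are $y=(1,1,1,1,-1,1)$.

By the Vandermonde determinant, triples among $x_1,\dots,x_4$ have volume at least $c\theta$, and $(x_1,x_2,x_3)$ has volume at most $C\theta$. Each triple containing $x_5$ or $x_6$ has a $3\times3$ minor of size at least $c$. This gives the bounds on $\tau$, and it gives $\gamma\ge c$ for all $(\theta,\eta)\in[0,1]^2$. Continuity and compactness then give $\lambda_0\ge c$.

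Below, constants in $O(\cdot)$ are absolute and independent of $\varepsilon$. Write $w_j=\sqrt m\,u_j$ and $S_{jp}=\int_0^t s_{jp}r_p$, so that
$$w_j=w_j(0)+v_j\sum_pS_{jp}x_p,\qquad mz_p=\sum_jv_j\sigma(w_j\cdot x_p).$$
For a neuron $*$ with $v_*=1$, put $S=(S_{*p})_{p\le4}$. Let a bar denote the first three coordinates of a vector, and define
$$P=\bar w_*(0)+\sum_{p\le4}S_p\bar x_p,\qquad \ell_p=-\frac{\sqrt2}{b}\big(P_1+P_2\nu_p+\theta P_3\nu_p^2\big)\quad(p\le4). \tag{4}$$
Up to a small error, gate $p$ of this neuron will open when $R_5$ exceeds $b\ell_p$. We use two reference vectors,
$$\hat\ell=\big(\tfrac12,-\tfrac12,-\tfrac12,\tfrac12\big),\qquad \ell^\circ=\Big(\frac{\nu_p^2-5/2}{3}\Big)_{p\le4}=\hat\ell+\big(0,0,0,\tfrac{41}{300}\big).$$

**Lemma 3.** (Initialization) *Fix $A\ge1$, and condition on any signs with $|\sum_jv_j|\le A\sqrt m$. For $m\ge m(\mu,A)$, the following hold at time $0$ with probability at least $c(\mu,A)/(\theta\sqrt m)$.*

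1. *Some neuron $*$ has $v_*=1$, $u_{*4},u_{*5}\in[1,2]$ and $\|\ell-\ell^\circ\|_\infty\le\varepsilon$.*
2. *Every other neuron has $|w_j\cdot x_p|\le1$ for at most one $p\le5$.*
3. *$\|e\|\le\varepsilon^2b$.*
4. *At most $\varepsilon^2m$ neurons have $|w_j\cdot x_p|\le1$ for some $p\le5$. The leading $5\times5$ block $H_0$ of $H(0)$ satisfies $H_0\succeq\frac12\lambda_0I$. All $|u_{j4}|\le D$. Each group in (b) has at least $m/5$ members other than $*$.*

The proof is in Appendix C. Take $A=2$, which covers the signs with probability at least $3/4$, and work on this event.

Let $t_*\in(0,\infty]$ be the first time at which one of the following fails:
$$\begin{gathered}\max_{p\le5}|R_p|<2b,\qquad \|\ell-\hat\ell\|_\infty<\tfrac14,\qquad \|e\|<\tfrac12,\\ \max_j|w_{j4}|<W,\qquad w_{*4}>0,\qquad -K<R_6<1 .\end{gathered} \tag{5}$$
Until then the predictions have the signs of their labels, so $\xi=(\alpha,\alpha,\alpha,\alpha,\beta,\alpha)$. Solutions of this convex-valued differential inclusion exist (Filippov 1988), and our argument applies to all of them. We show that $t_*$ is finite and that $R_6(t_*)=-K$. All estimates below are on $[0,t_*]$.

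#### Reaction Term

Let $G$ be the Gram matrix of $x_1,\dots,x_5$ with their fourth coordinates deleted. Since $\eta W\le\varepsilon^2b$, for $p\le5$ we have
$$(w_j-w_j(0))\cdot x_p=v_j\sum_{q\le5}G_{pq}S_{jq}+O(\varepsilon^2b). \tag{6}$$

Take $j\ne *$. At least four of these five pre-activations start at distance more than $1$ from zero. As long as their gates are unchanged, the corresponding $S_{jq}$ are $O(b)$. Lemma 1, applied to $v_jG_{pp}S_{jp}$ for the remaining index $p$, gives $S_{jp}=O(b)$. By (6) the distant gates therefore never change. Hence
$$S_{jp}=O(b)\qquad(j\ne *,\ p\le5). \tag{7}$$

For the neuron $*$, the boundedness of $\ell$ and (4) give
$$|P_1|+|P_2|+\theta|P_3|=O(b). \tag{8}$$
Its fifth pre-activation is $(P_1+w_{*5}(0))/\sqrt2+S_{*5}$, where $w_{*5}(0)\ge\sqrt m$. So gate $5$ stays open and $S_{*5}=R_5$. Consequently
$$\sqrt2N_p\,w_*\cdot x_p=R_5-b\ell_p+O(\varepsilon^2b)\qquad(p\le4). \tag{9}$$

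Thus the first five pre-activations of every neuron move by $O(b)$, and at most $\varepsilon^2m$ neurons change any of these gates. For the rest of this step, restrict vectors to their first five coordinates. Summing (6) over the neurons and using $\|e(0)\|\le\varepsilon^2b$ gives
$$e=H_0R+O(\varepsilon^2b).$$

Let $\Xi=\int_0^t\xi$. Its coordinates are odd, have period $4\varepsilon^2$, and are bounded by $b$. Hence $\int_0^t\Xi=O(\varepsilon^2b)$. The vector $Q=R-\Xi+H_0\int_0^t\Xi$ satisfies $Q(0)=0$ and
$$\dot Q=-e+H_0\Xi=-H_0Q+O(\varepsilon^2b).$$
Since $H_0\succeq cI$, we get $Q=O(\varepsilon^2b)$ uniformly in time. Therefore
$$R_p=\Xi_p+O(\varepsilon^2b),\qquad e_p=O(b)\qquad(p\le5). \tag{10}$$
In particular, the first condition in (5) does not fail.

#### Diffusion Term

Let $\ell^k$ and $S^k$ be the values at time $4\varepsilon^2k$. By (10), $r_p=\alpha+O(b)$ for $p\le4$. Within one period, $S$ therefore changes by $O(\varepsilon b)$ and $\ell$ changes by $O(\varepsilon)$.

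The function $\Xi_5$ is a triangular wave between $-b$ and $b$ with slopes $\pm a$. By (9) and (10), the gate $s_{*p}$ equals $\mathbf 1\{\Xi_5>b\ell_p^k\}$ during the period, except on a set of times of measure $O(\varepsilon^3)$. Moreover $\alpha=\varepsilon a\operatorname{sgn}\cos(2\pi\Xi_5/b)$. Each level is crossed twice per period, so
$$S_p^{k+1}-S_p^k=2\varepsilon b\int_{\ell_p^k}^1\operatorname{sgn}\cos(2\pi x)\,dx+O(\varepsilon^2b).$$
As a function of its lower limit $x$, the integral equals $x-\frac12$ on $[\frac14,\frac34]$ and $x+\frac12$ on $[-\frac34,-\frac14]$. By (5), therefore,
$$S^{k+1}-S^k=2\varepsilon b\,(\ell^k-\hat\ell+\zeta^k),\qquad \zeta^k=O(\varepsilon). \tag{11}$$

*The thresholds are stable.* Let $N=\operatorname{diag}(N_1,\dots,N_4)$, and let $G_4$ be the leading $4\times4$ block of $G$. By (4), $\ell-\ell(0)=-(\sqrt2/b)NG_4S$. For $q^k=N^{-1/2}(\ell^k-\hat\ell)$, equation (11) becomes
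$$q^{k+1}=(I-\Lambda)q^k-\Lambda N^{-1/2}\zeta^k,\qquad \Lambda=2\sqrt2\,\varepsilon N^{1/2}G_4N^{1/2}.$$
For small $\varepsilon$ we have $0\preceq\Lambda\preceq I$. In an orthonormal eigenbasis of $\Lambda$, each coordinate of $q^{k+1}$ is a convex combination of its previous value and a number of size $O(\varepsilon)$. Thus $\|q^k\|\le\|q^0\|+O(\varepsilon)$, however small the eigenvalues are.

We have $\|q^0\|\le\frac{41}{300}N_4^{-1/2}+O(\varepsilon)$, and $N_4$ is the largest $N_p$. Hence, also within periods,
$$\|\ell-\hat\ell\|_\infty\le\tfrac{41}{300}+O(\varepsilon)<\tfrac14 .$$
So the second condition in (5) does not fail.

*The neuron drifts.* Let $\omega\in\mathbb R^4$ satisfy $\omega_4=1$ and $\sum_p\omega_p\nu_p^i=0$ for $i=0,1,2$. Then $\omega\cdot\ell=0$ at all times, whereas $\omega\cdot\hat\ell=-\frac{41}{300}$. By (11), $\omega\cdot S$ gains at least $\varepsilon b/4$ in each period.

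By (4) and (8), $\sum_p(S_p/N_p)\nu_p^i=O(b/\theta^2)$ for $i=0,1,2$. Inverting a fixed $3\times3$ Vandermonde matrix gives $N^{-1}S=(S_4/N_4)\,\omega+O(b/\theta^2)$. Hence
$$\omega\cdot S=\frac{S_4}{N_4}\sum_pN_p\omega_p^2+O(b/\theta^2).$$

For every neuron put $h_j=w_{j4}=w_j\cdot x_6$ and $d_j=v_j\eta S_{j4}/N_4$, so that
$$h_j=h_j(0)+v_jS_{j6}+d_j .$$
The preceding estimates and (7) show that, for $t'\le t$,
$$d_*(t)-d_*(t')\ge c\eta\varepsilon a\,(t-t')-0.01,\qquad \operatorname{osc}d_j\le0.01\quad(j\ne *). \tag{12}$$

#### Pattern Formation

While $h_j>0$, its increments are those of $v_jR_6+d_j$. While $h_j<0$, they are those of $d_j$. Let $\mathcal N$ be the third group in (b), so that $v_j=-1$ and $h_j(0)\ge2$ on $\mathcal N$. Since $R_6\le1$, these neurons stay active, and
$$h_j=h_j(0)-R_6+d_j\qquad(j\in\mathcal N). \tag{13}$$
We check the remaining conditions in (5).

*The error stays small.* Since $z_6\ge\frac12$, some neuron is active on $x_6$, so $H_{66}\ge1/m$. We have $\dot e_6=H_{66}(\alpha-e_6)+H_{64}r_4$ with $|H_{64}r_4|\le\eta$. Hence
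$$|e_6|\le\varepsilon a+\eta m\le2\varepsilon a. \tag{14}$$
Together with (10), this gives $\|e\|\le3\varepsilon a$. This proves (a) and preserves the third condition.

*$R_6$ never rises by $1$ over a time interval.* Otherwise there is an interval on which it rises by exactly $1$, with its minimum at the left end and its maximum at the right end. Consider the terms of $mz_6=\sum_jv_j\sigma(h_j)$ over this interval.

- By (12) and (13), the terms for $*$ and for $j\in\mathcal N$ each gain at least $0.99$.
- Any other term whose $h_j$ has no zero in the interval does not decrease.
- If $h_j$ has a zero and $v_j=1$, comparison with the first zero shows that $\sigma(h_j)\le0.01$ at the left end.
- If $h_j$ has a zero and $v_j=-1$, comparison with the last zero shows that $\sigma(h_j)\le0.01$ at the right end.

In the last two cases the term loses at most $0.01$. So $z_6$ gains at least $0.99/5-0.01$, which contradicts (14). In particular $R_6<1$.

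*The neuron $*$ stays active.* For $j\notin\mathcal N\cup\{*\}$, the term $v_j\sigma(h_j)$ never exceeds its initial value by more than $2$. For $v_j=1$ this follows from the previous step, and for $v_j=-1$ it follows from $h_j(0)<2$. If $h_*(t_*)=0$, then (12) gives $R_6(t_*)\le0.01-\sqrt m$. By (13),
$$z_6(t_*)-z_6(0)\le2-(\sqrt m-1)/5 .$$
For large $m$ this contradicts (14).

*The fourth coordinates stay below $W$.* For $j\ne *$, Lemma 1 gives $|h_j|\le K+2(K+1)+0.02\le4K$. It follows that $h_*\le mz_6+4mK<W$.

So the only condition in (5) that can fail is $R_6>-K$. Since $h_*=h_*(0)+R_6+d_*$, we have $d_*\le W+K$. Then (12) gives
$$t_*\le\frac{CW}{\eta\varepsilon a}\le\frac{Cm^3D^2}{\varepsilon^5\mu^2\theta^2}.$$
This is the claimed bound, because $\varepsilon$ is absolute and $\theta^2\ge1/m$. Thus $R_6(t_*)=-K$, and this is the minimum of $R_6$ on $[0,t_*]$.

We can now read off (b). The first group is never active on $x_6$, so its $h_j$ move by at most $0.01$. The third group is described by (13). In the second group, if $h_j$ has no zero, then $0<h_j(t_*)\le h_j(0)-K+0.01\le0.01$. If it has a zero, comparison with the last one gives $|h_j(t_*)|\le0.01$, because $R_6$ ends at its minimum. Dividing by $\sqrt m$ completes the proof. $\square$

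## 4 Discussion of Insights from Analysis

Fix $n$, $B$, $\mu$ and lower bounds on $\lambda_0$ and $\gamma$, at values that admit the example of Theorem 3. Theorem 1 gives confinement for all time, with probability $1-\delta$, once $m$ exceeds a constant multiple of $(\tau\delta)^{-2}$. Theorem 3 shows that neither exponent can be lowered. Taking $\theta=m^{-1/2}$ shows more: the failure probability can be bounded away from zero at every large width. So no width depending only on $n,\lambda_0,\gamma,\mu,\delta$ gives an all-time guarantee. This does not conflict with (2) on the finite horizon for which its width is chosen.

If $n$ may grow, the failure probability can be made close to one. Take $\theta=m^{-1/2}$ and place $k$ copies of the dataset in orthogonal subspaces. This preserves the lower bounds on $\lambda_0$ and $\gamma$. Under the critic (3) the copies do not interact, and their initializations are independent given the signs. By Lemma 3 with $A=\sqrt{2/\delta}$, some copy forms the pattern with probability at least $1-\delta$, for a number $k$ depending only on $\mu$ and $\delta$.

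Above the threshold, the adversary does not open up a large region of weight space. Applying Theorem 1 to an adversarial and a supervised flow with the same initialization gives
$$\limsup_{t\to\infty}\|U_{\rm adv}(t)-U_{\rm sup}(t)\|_F\le2\sqrt{\kappa/\lambda_0}\,\mu+2\varepsilon,$$
where $\varepsilon$ is the tolerance in that theorem. This holds for every critic of strength $\mu$, however it is trained. The error floor also improves from $\kappa\mu$ to $\sqrt\kappa\mu$.

The role of triples comes from the kernel scaling. A neuron is within reach of $k$ given independent boundaries with probability of order $m^{-k/2}$. Among $m$ neurons, double contacts therefore occur at every width, and Lemma 2 shows that they are harmless. Triple contacts are the first that become rare, and also the first that can accumulate motion.

## 5 Conclusion & Future Work

The linear term in (2) can be removed, and the width at which the kernel regime becomes permanent is of order $(\tau\delta)^{-2}$. Below it, a weak critic can split the neurons into widely separated groups while the training error stays small.

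Three limitations remain. The critic in Theorem 3 follows a prescribed schedule, and we do not show that gradient-penalty training produces it. The powers of $n$, $\lambda_0$ and $\gamma$ in Theorem 1 and the constant $c_\mu$ in Theorem 3 are not optimized. Finally, all our results keep the top layer fixed, as in Rout's Theorems 1 and 2, so they do not address that paper's experiments with both layers trained.

## Broader Impact

This work is mathematical. It indicates that a small training error alone does not certify that the weights stay stable during long adversarial training.

# Appendix

## A More Related Works

**Distance from Initialization.** The Gram matrix bootstrap and the count of neurons near a boundary are taken from Du et al. (2019). For a fixed squared loss, Arora et al. (2019) identify the leading term of the displacement, and Oymak and Soltanolkotabi (2020) reduce the width. Plenk et al. (2026) obtain all-time guarantees for smooth networks and more general fixed losses, using a penalty or a Polyak–Łojasiewicz condition. Analyses of changing losses use a projection or a bounded horizon (Gao et al. 2019; Zhang et al. 2020; Chen et al. 2021). They also let the inputs change, which we do not. On a fixed set of inputs, Theorem 1 needs only bounded predictions.

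**Drift Under Persistent Forcing.** Label noise moves smooth models along their minimizers (Blanc et al. 2020; Damian et al. 2021). It also ends the lazy regime of linear networks with both layers trained (Zhang et al. 2026). Marcotte et al. (2023) study the directions accessible to gradient flows through Lie brackets. Steering with periodic inputs at integer frequency ratios is a classical idea in control (Murray and Sastry 1993), and (3) is an instance of it. Our model is piecewise linear in its parameters, so all its drift comes from boundary crossings.

**Boundedness.** Lemma 2 and Theorem 4 resemble the perceptron cycling theorem (Block and Levin 1970), in which the signs of the updates are dictated by mistakes. Theorem 4 is also related to input-to-state stability of gradient flows, which Sontag (2021) proves for proper losses. Our loss is neither proper nor smooth.

## B Arbitrary Width

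The next result needs neither Assumption 1 nor random initialization. It shows that the linear growth in (2) never continues forever. By Theorem 3, its constant cannot be bounded in terms of $n,m$ and lower bounds on $\lambda_0,\gamma,\tau$.

**Theorem 4.** (No Perpetual Drift) *For every finite set $X$ of unit inputs and every $m$, there is a constant $C(X,m)$ such that every adversarial flow, for any labels and any initialization, satisfies*
$$\sup_t\|U(t)-U(0)\|_F\le C(X,m)\big(\|e(0)\|+\mu\big).$$

*Proof.* Suppose not. The dynamics are invariant under multiplying $U,y,\xi$ by a common positive number. So there is a sequence of flows with $\|e^k(0)\|+\mu_k\to0$ for which $\Delta^k=U^k-U^k(0)$ reaches norm $1$.

Pass to a subsequence on which $v$ is fixed and each $u_j^k(0)\cdot x_p$ converges to some $h_{jp}\in[-\infty,\infty]$. Let $Z=\{(j,p):h_{jp}=0\}$. Choose $a\in(0,1)$ smaller than every nonzero $|h_{jp}|$, and stop each flow when $\|\Delta^k\|_F$ first equals $a$. Define
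$$F(\Delta)_p=\frac1{\sqrt m}\sum_jv_j\phi_{jp}(\Delta_j\cdot x_p),$$
where $\phi_{jp}$ is the identity, $\sigma$ or $0$ according as $h_{jp}$ is positive, zero or negative. Every gate $s$ of a pre-activation $h$ satisfies $sh=\sigma(h)$. Hence, uniformly along the stopped flows,
$$e^k=F(\Delta^k)+o(1)=J\Delta^k+o(1).$$

It follows that $\|J^\top e^k\|_F\ge\langle e^k,J\Delta^k\rangle=\|e^k\|^2-o(1)$. Also $\|J\|\le\sqrt n$, so
$$\tfrac12\tfrac d{dt}\|e^k\|^2\le\|J^\top e^k\|_F\big(\sqrt n\,\mu_k-\|J^\top e^k\|_F\big).$$
Thus $\|e^k\|$ cannot increase while it is above a level that tends to zero, and so $\sup_t\|e^k\|\to0$.

Let $\Gamma$ be the set of subsequential limits of points $\Delta^k(t_k)$ on the stopped flows. It contains $0$, and $F$ vanishes on it. Choose $P\in\Gamma$ to minimize the size of
$$Z'=\{(j,p)\in Z:P_j\cdot x_p=0\}.$$
Choose $0<b<a/2$ smaller than $|P_j\cdot x_p|$ for all $(j,p)\in Z\setminus Z'$.

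Starting from points $\Delta^k(t_k)\to P$, follow each flow forward or backward until it first reaches distance $b$ from $P$. One of the two directions works, because the endpoints of the flow are at distance $a$ from each other. Along a subsequence the exit points converge to some $Q\in\Gamma$. Put $V=Q-P$, so that $\|V\|_F=b$.

On $Z\setminus Z'$, the number $Q_j\cdot x_p$ is nonzero and has the sign of $P_j\cdot x_p$. Minimality then forces $Q_j\cdot x_p=0$ on $Z'$. So $V_j\cdot x_p=0$ on $Z'$. For large $k$, the gates outside $Z'$ are constant along the chosen arcs, and they equal the slopes of the $\phi_{jp}$ at $P$. Along these arcs, therefore,
$$JV=F(Q)-F(P)=0,\qquad \tfrac d{dt}\langle V,\Delta^k\rangle=\langle JV,r\rangle=0 .$$
Passing to the limit gives $\langle V,Q-P\rangle=0$, which contradicts $\|V\|_F=b$. $\square$

## C Technical Proofs

### Proof of Lemma 3

For large $m$ at least $m/3$ indices have $v_j=1$. Fix one of them as $*$.

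The condition on $\ell$ in item 1 holds whenever $(w_{*1},w_{*2},\theta w_{*3})$ lies in a cube of side $c\varepsilon b$ centered at $\frac b{\sqrt2}(\frac56,0,-\frac13)$. In the coordinates $(u_{*1},u_{*2},u_{*3})$ this is a box of volume $(c\varepsilon b)^3/(\theta m^{3/2})$. It lies in a fixed bounded set, because $\theta\sqrt m\ge1$. So item 1 holds for this index with probability at least $c(\varepsilon b)^3/(\theta m^{3/2})$.

Item 1 implies $\|u_*\|\le C$ and $|w_*\cdot x_p|\le1$ for all $p\le4$. Together with item 2, this makes the events for different choices of $*$ disjoint. It therefore suffices to show that, given such a $u_*$, items 2–4 hold with probability bounded below in terms of $\mu$ and $A$.

Since $\gamma\ge c$, each other neuron violates item 2 with probability at most $C/m$. So item 2 holds with probability at least $(1-C/m)^m\ge c$.

Condition on item 2. The other neurons remain independent and identically distributed, with a Gaussian law conditioned on an event of probability $1-O(1/m)$. The vectors $Y_j=(\sigma(u_j\cdot x_p))_{p\le6}$ thus have bounded means and third moments. Their covariance is $\Sigma+o(1)$, where $\Sigma$ is the covariance under the Gaussian law.

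No nontrivial combination of the functions $\sigma(u\cdot x_p)$ is constant, since their kinks lie on distinct hyperplanes. So $\Sigma$ is positive definite for every $(\theta,\eta)\in[0,1]^2$.

The conditional mean of $z(0)=m^{-1/2}\sum_jv_jY_j$ has norm $O(A)$. Every sequence of instances with $m\to\infty$ therefore has a subsequence along which this mean and $(\theta,\eta)$ converge. Along it, Lyapunov's central limit theorem gives a nondegenerate Gaussian limit for $z(0)$. That limit gives positive mass to the ball of radius $\varepsilon^2b$ around $y$. Hence item 3 has conditional probability at least some $c'(\mu,A)>0$ for all large $m$.

Item 4 fails with probability $o(1)$. For the counts and for $H_0$ this follows from Chebyshev's inequality. For $\max_j|u_{j4}|$ it follows from a union bound, since $D\ge\log m$. Conditioning on item 2 increases this probability by at most a constant factor.

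Summing over the choices of $*$ gives the bound $c(\mu,A)/(\theta\sqrt m)$. $\square$
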